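\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\abs}[1]{|{#1}|}
\DeclareMathOperator{\supp}{supp}

\title[Flexible sparsity penalties and the number of measurements]{Nonconvex flexible sparsity penalties: Gelfand widths and the number of measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
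A flexible sparsity penalty $\sum_k\phi_k(\abs{x_k})$ applies a separate function to each coefficient. We ask how many suitably designed linear measurements it needs for uniform recovery. For continuous concave $\phi_k$, in finite or infinite dimension, the answer is governed by a Kraft-type inequality in which truncated Dini integrals $\int\phi_k(t)\,dt/t$ act as code lengths. This determines the number $m$ of measurements up to absolute constants for every fixed penalty, up to a factor $\log m$ for variable exponents, and up to $\log^2m$ in general. The result applies to Gelfand widths of sublevel sets, with level and accuracy changed by constant factors. If $\phi_k(1)=1$, it also applies to exact recovery, by global minimization, of all $s$-sparse vectors ($s\ge2$) whose nonzero entries have modulus in $[\frac12,1]$. For infinite sequences no fixed penalty achieves such recovery from finitely many measurements. In contrast, $\sum_k\abs{x_k}^{p_k}$ with nonincreasing $p_k\in(0,1]$ achieves it if and only if $p_k=O(1/\log k)$, and then $O(s\log s)$ measurements suffice. The matrices required for this have unbounded columns and cannot be Gaussian.
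\end{abstract}
\maketitle

\section{Introduction}

This paper deals with the amount of data that nonconvex sparsity regularization requires. We begin with what is known for $\ell^p$ penalties. Recovering all $s$-sparse vectors of $\R^N$ by $\ell^1$ minimization takes a number of measurements of order $s\log(eN/s)$. This reflects the estimates of Kashin \cite{Kashin} and Garnaev and Gluskin \cite{GG} for the Gelfand widths of the $\ell^1$ ball. For $p\in(0,1)$, Chartrand and Staneva \cite{CS} showed that the logarithmic term can be multiplied by $p$. Foucart, Pajor, Rauhut and Ullrich \cite{FPRU} proved the corresponding lower bound and determined the Gelfand widths of the $\ell^p$ balls. Sufficient recovery conditions for other concave penalties can be found in \cite{GN,WC}. For weighted penalties with a fixed exponent we refer to \cite{RW,Moeller}, and for compressed sensing of infinite sequences to \cite{AH}. In these settings, coefficients of large index are either excluded from the support or charged more.

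Our subject is the flexible penalty
\begin{equation}\label{eq:phi}
\phi(x)=\sum_k\phi_k(\abs{x_k})
\end{equation}
with concave functions $\phi_k$. It was analysed by Ghilli, Lorenz and Resmerita \cite{GLR}, following the work \cite{LR} on variable exponents. One motivation given in \cite{GLR} is that nonconvexity saves measurements. That paper finds numerical advantages of variable over fixed penalties and leaves open how the $\phi_k$ should be chosen. We address these matters for uniform recovery, in the situation where the measurement matrix may be designed.

The answer is easiest to state when $\phi_k(1)=1$ and the $\phi_k$ are continuous. Let $m_\phi(s)$, $s\ge2$, be the least number of measurements from which minimization of $\phi$ recovers every $s$-sparse vector with nonzero entries of modulus in $[\frac12,1]$. Let $\kappa_s$ be the least integer $n\ge s$ with
\begin{equation}\label{eq:kraft-s}
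\sum_k\exp\Big(-\int_0^1\Big\lfloor\frac ns\,\phi_k(t)\Big\rfloor\frac{dt}t\Big)\le n .
\end{equation}
We prove that $c\,\kappa_s\le m_\phi(s)\le C\kappa_s\log^2\kappa_s$ with absolute constants. For a fixed penalty the logarithms disappear. Thus the order of $m_\phi(s)$ is found for every continuous concave function, including the capped $\ell^1$ and the logarithmic penalties. For variable exponents one logarithm remains. All of this follows from a theorem on Gelfand widths, which needs no normalization of the $\phi_k$.

For infinite sequences, \eqref{eq:kraft-s} separates fixed from variable penalties. With a fixed penalty the series diverges, and no finite number of measurements is enough. With $\phi_k(t)=t^{p_k}$ and nonincreasing exponents, finitely many are enough exactly when $p_k=O(1/\log k)$. In that case $O(s\log s)$ measurements suffice, wherever in $\NN$ the support lies.

Our lower bound combines the volume argument in a quotient norm from \cite{FPRU} with geometric stacking of sparse vectors. The latter idea is due to Do Ba, Indyk, Price and Woodruff \cite{DIPW}; see also \cite{PW} for trading measurements against precision. The upper bounds for fixed penalties use standard Gaussian estimates \cite{Gordon,HMT}, applied on all scales at once. Gaussian matrices cannot solve the infinite dimensional recovery problem. We therefore construct matrices in which groups of coefficients share their measurements through Hermite interpolation.

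Our results concern global minimizers, or points whose functional value is at most that of the true solution. We do not claim that the monotone schemes of \cite{GLR} reach such points. Also, we do not know whether the logarithmic factors for variable penalties are necessary.

The paper is organized in the following way. Section~\ref{sec:main} contains the setting and the main theorem. The lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:gauss} treats Gaussian measurements, and Section~\ref{sec:struct} gives the construction for general penalties. Exact recovery, examples and the choice of the penalty are discussed in Section~\ref{sec:exact}.

\section{Measuring the sublevel sets of flexible functionals}\label{sec:main}

Let the index set $I$ in \eqref{eq:phi} be $\{1,\dots,N\}$ or $\NN=\{1,2,\dots\}$. We always assume the following.

\medskip
(A) Each $\phi_k:[0,\infty)\to[0,\infty)$ is continuous and concave, and vanishes exactly at $0$.
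\medskip

Then $\phi_k$ is nondecreasing and subadditive, and $\phi_k(t)/t$ is nonincreasing. Bounded functions are allowed. We write $\norm{\cdot}$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

A matrix with $m$ rows is a family $A=(a_k)_{k\in I}$ of columns in $\R^m$. It is \emph{admissible} if $\sum_k\abs{x_k}\norm{a_k}<\infty$ whenever $\phi(x)<\infty$, which is automatic for finite $I$. The $m$-th Gelfand width of $\{\phi\le R\}$ is
\[
\inf_A\ \sup\{\norm h:\ Ah=0,\ \phi(h)\le R\},
\]
where $A$ runs over the admissible matrices with $m$ rows.

\begin{definition}
For $r>0$ let $t_k$ be the unique positive solution of $\phi_k(t)=t^2/r^2$, and let $I_r=\{k:\phi_k(r)\le1\}$. Set
\[
D_k(n)=\int_0^{t_k}\lfloor n\phi_k(t)\rfloor\frac{dt}t,\qquad
\kappa(r)=\inf\Big\{n\in\NN:\ \sum_{k\in I_r}e^{-D_k(n)}\le n\Big\}\in\NN\cup\{\infty\}.
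\]
\end{definition}

This is our main result.

\begin{theorem}\label{thm:main}
Let the functions $\phi_k$ satisfy (A), let $r>0$ and write $\kappa=\kappa(r)$.
\begin{enumerate}[(i)]
\item If $m\in\NN$ and $\kappa>Cm$, then for every matrix $A$ with $m$ rows there is a finitely supported $h$ with $Ah=0$, $\phi(h)\le C$ and $\norm h=r$.
\item If $\kappa<\infty$, there is an admissible matrix $A$ with at most $C\kappa\log^2(2\kappa)$ rows such that
\begin{equation}\label{eq:stable}
\phi(h)\le1\ \text{ and }\ \norm{Ah}\le1\quad\Longrightarrow\quad\norm h\le2r .
\end{equation}
\item The number of rows in (ii) can be reduced to
\begin{enumerate}[(a)]
\item $C\kappa$, if all $\phi_k$ coincide;
\item $CK\kappa$, if $K\ge1$ and $\int_0^{t_k}\phi_k(t)\,dt/t\le K\phi_k(t_k)$ for all $k\in I_r$;
\item $C\kappa\log(2\kappa)$, if each $\phi_k$ is a positive multiple of a power $t^{p_k}$, $p_k\in(0,1]$.
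\end{enumerate}
\end{enumerate}
\end{theorem}

Case (b) includes arbitrary weights and exponents with $\inf_kp_k\ge1/K$. The next statement translates the theorem to Tikhonov regularization.

\begin{corollary}
Let $A$ be admissible and satisfy \eqref{eq:stable}. Assume $\phi(x^\dagger)\le\frac13$ and $\norm{Ax^\dagger-y}\le\delta$ with $0<\delta\le\frac13$. Let $F(x)=\frac12\norm{Ax-y}^2+\frac32\delta^2\phi(x)$. Then every $x$ with $F(x)\le F(x^\dagger)$ satisfies $\norm{x-x^\dagger}\le2r$.
\end{corollary}

\begin{proof}
From $F(x)\le\delta^2$ we get $\phi(x)\le\frac23$ and $\norm{Ax-y}\le\sqrt2\delta$. Hence \eqref{eq:stable} applies to $h=x-x^\dagger$.
\end{proof}

\begin{remark}
Part (i) limits every reconstruction method, since $h$ and $-h$ produce the same data. It also applies to a compact operator on $\ell^2$ with singular values $\sigma_j$, by using the first $m$ right singular vectors as rows. If $\kappa(r)>Cm$ and the noise level is at least $\sigma_{m+1}r$, then no method has worst-case error below $r$ on $\{\phi\le C\}$.
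\end{remark}

For the proof we rescale the coordinates, replacing $h_k$ by $h_k/t_k$, $\phi_k$ by $\phi_k(t_k\,\cdot)$ and $a_k$ by $t_ka_k$. \emph{From here to the end of Section~\ref{sec:struct} we work in these variables.} Put
\[
w_k=\phi_k(1),\qquad \norm h_w^2=\sum_kw_kh_k^2 .
\]
The original Euclidean norm equals $r\norm h_w$, and $I_r=\{k:w_k\le1\}$. Concavity gives
\begin{equation}\label{eq:conc}
w_k\min(t,1)\le\phi_k(t)\le w_k\max(t,1).
\end{equation}
In particular,
\begin{equation}\label{eq:small}
\phi(h)\le1\quad\Longrightarrow\quad\sum_{\abs{h_k}\le1}w_kh_k^2\le1\ \text{ and }\ \abs{h_k}\le1\text{ for }k\notin I_r .
\end{equation}
All matrices constructed below have zero columns outside $I_r$.

For $0<a\le w_k$ let $\tau_k(a)\in(0,1]$ be the least $t$ with $\phi_k(t)=a$. Given $n$, put $d_k=\lfloor nw_k\rfloor$ and $\ell_{k,i}=-\log\tau_k(i/n)$ for $1\le i\le d_k$. These numbers are nonnegative and nonincreasing in $i$. For $v\ge0$ we have
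\begin{equation}\label{eq:layer}
\lfloor n\phi_k(e^{-v})\rfloor=\#\{i:\ell_{k,i}\ge v\},\qquad\text{and therefore}\qquad D_k(n)=\sum_{i=1}^{d_k}\ell_{k,i}.
\end{equation}
We also use $R_k(n)=\max_{1\le i\le d_k}i\,\ell_{k,i}$, with $R_k(n)=0$ if $d_k=0$. For $\phi_k(t)=w_kt^{p_k}$ one has $D_k(n)\le nw_k/p_k$, and the choice $i=\lfloor nw_k/e\rfloor$ gives
\begin{equation}\label{eq:power}
\frac{nw_k}{6p_k}\le R_k(n)\le D_k(n)\qquad\text{if }nw_k\ge3 .
\end{equation}

\section{A lower bound via geometric layers}\label{sec:lower}

We superpose many sparse vectors with geometrically decreasing amplitudes. The cost of the lower layers is a Riemann sum for the Dini integral, which explains the form of $D_k$.

\begin{proposition}\label{prop:lower}
There is an absolute integer $C_1\ge4$ with the following property. Let $m,n\in\NN$ with $n\ge C_1m$. Let $I'\subset I$ satisfy $1/n\le w_k\le1$ on $I'$ and $\sum_{k\in I'}e^{-D_k(n)}\ge n/2$. Then for every matrix $A$ with $m$ rows there are finitely supported $x,x'$ such that
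\[
Ax=Ax',\qquad x\in\{0,\pm1\}^I,\qquad c\le\phi(x)\le2,\qquad\phi(x')\le\tfrac12\phi(x).
\]
Moreover, $\phi(x)\le1$ unless $x$ has exactly two nonzero entries.
\end{proposition}

\begin{proof}
\emph{Step 1: many penalties of the same shape.} Let $k\in I'$. By \eqref{eq:conc}, $\phi_k(i/d_k)\ge i/n$, so $\ell_{k,i}\ge\log(d_k/i)$. Consequently,
\[
D_k(n)\ge\log(d_k^{d_k}/d_k!)\ge(d_k-1)\log2 .
\]
The \emph{type} of $k$ is the tuple $(D,d,b_1,\dots,b_d)$ with $D=\lfloor D_k(n)\rfloor$, $d=d_k$ and $b_i=\lfloor\ell_{k,i}\rfloor$. Here $1\le d\le2D+3$, and the nonzero $b_i$ form a partition of an integer not exceeding $D$. So at most $(2D+3)2^D$ types share a given value of $D$.

The series $\sum_D(2D+3)2^De^{-3D/4}$ converges. Hence there is an absolute $c_0\in(0,1]$ and a finite set $J\subset I'$ of indices of one type with $\abs J\ge c_0ne^{D/4}$. For this type put
\[
E=3D+3,\quad\epsilon=\frac{c_0}{100},\quad\sigma=\max\Big(1,\Big\lfloor\frac{\epsilon n}d\Big\rfloor\Big),\quad L=\lceil\epsilon d\rceil,\quad\gamma=\frac{16E}d .
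\]
Then $\sum_i(b_i+1)\le E$, $\gamma\ge16$ and $(L-1)\gamma\le E$. Since $d\le n$, for $C_1\ge1/\epsilon$ we also have
\[
\sigma d\ge\epsilon n/2,\qquad\epsilon^2n/2\le L\sigma\le2\epsilon n .
\]

\emph{Step 2: stacks.} Choose $L\sigma$ disjoint groups in $J$, each of the same size $q\ge49e^{D/4}$. Assign $\sigma$ groups to each layer $l=0,\dots,L-1$. A \emph{word} of a layer is a set containing one index from each of its groups.

At most $2^\sigma q^{\sigma/2}$ words differ from a given word in fewer than $\sigma/2$ groups. Greedy selection therefore gives, in each layer, at least $(\sqrt q/2)^\sigma\ge e^{\sigma E/24}$ words, any two of which differ in at least $\sigma/2$ groups. With such words $S_l$ form the vectors
\[
z=\sum_{l=0}^{L-1}e^{-l\gamma}\mathbf 1_{S_l}.
\]
There are at least $e^{\epsilon^2nE/48}$ of them, and each has $\norm z_1\le2\sigma\le2n$.

Equip the span of $(a_k)_{k\in J}$ with the norm $b\mapsto\min\{\norm v_1:\ v\in\R^J,\ Av=b\}$. The minimum is attained at a basic solution, which has at most $m$ nonzero entries. By comparison of volumes, the ball of radius $2n$ contains at most $(5ne^{2E}/m)^m$ points with mutual distances above $me^{-2E}$. If $C_1$ is large, this is less than $e^{\epsilon^2nE/48}$. So there are two distinct stacks $z,z'$ and a vector $v\in\R^J$ with
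\[
A(z-z')=Av,\qquad\norm v_1\le me^{-2E},\qquad\abs{\supp v}\le m .
\]

\emph{Step 3: costs.} Let $l$ be the first layer with $S_l\ne S_l'$. Put $v'=e^{l\gamma}v$ and
\[
x=\mathbf 1_{S_l}-\mathbf 1_{S_l'},\qquad
x'=v'-\sum_{j=1}^{L-1-l}e^{-j\gamma}\big(\mathbf 1_{S_{l+j}}-\mathbf 1_{S'_{l+j}}\big).
\]
Then $Ax=Ax'$. The vector $x$ has between $\sigma$ and $2\sigma$ nonzero entries, each costing between $d/n$ and $\min(1,2d/n)$. Hence $\phi(x)\ge\sigma d/n\ge\epsilon/2$. If $\sigma>1$, then $\phi(x)\le4\epsilon\le1$. If $\sigma=1$, then $x$ has two nonzero entries and $\phi(x)\le2$.

By \eqref{eq:layer}, the sum in the definition of $x'$ costs at most
\[
\frac{2\sigma}n\sum_{j=1}^{L-1}\big(1+\#\{i:b_i+1\ge j\gamma\}\big)\le\frac{2\sigma}n\Big(L-1+\frac E\gamma\Big)\le\frac{\sigma d}{4n}.
\]
For $k\in J$ we have $\ell_{k,1}<E$, so $\phi_k(e^{-E})\le1/n$ and $\phi_k(t)\le(1+e^Et)/n$. Since $\norm{v'}_1\le me^{-E}$, it follows that $\phi(v')\le2m/n$. This is at most $\sigma d/(4n)$ for $C_1\ge16/\epsilon$. Subadditivity now gives $\phi(x')\le\phi(x)/2$.
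\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $n=C_1m<\kappa$, so that $\sum_{k\in I_r}e^{-D_k(n)}>n$. Because $\phi(\lambda h)\le\max(1,\lambda)\phi(h)$ for $\lambda>0$, it suffices to find a finitely supported kernel vector with $\phi(h)\le3$ and $\norm h_w\ge c$.

Suppose first that there are $\lceil n/2\rceil$ indices with $w_k<1/n$. On these indices consider the polytope $\{h:Ah=0,\ \abs{h_k}\le(nw_k)^{-1/2}\}$. At a vertex $h$, at least $n/2-m\ge n/4$ of the bounds are attained, so $\norm h_w^2\ge\frac14$. By \eqref{eq:conc}, $\phi_k(\abs{h_k})\le\sqrt{w_k/n}\le1/n$, and thus $\phi(h)\le1$.

Otherwise Proposition~\ref{prop:lower} applies to $I'=\{k\in I_r:w_k\ge1/n\}$. Put $h=x-x'$, so that $\phi(h)\le3$. On the support of $x$, \eqref{eq:conc} gives $\phi_k(\abs{x_k'})\ge w_k(1-\abs{h_k})$. Summation yields
\[
\tfrac12\phi(x)\le\sum_{k\in\supp x}w_k\abs{h_k}\le\phi(x)^{1/2}\norm h_w ,
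\]
which completes the proof.
\end{proof}

\section{Gaussian measurements}\label{sec:gauss}

In this section we prove cases (a) and (b) of Theorem~\ref{thm:main}(iii). Let $G$ be a finite matrix with $m\ge4$ rows and independent standard normal entries. For a nonempty compact set $Z$ let $\mathrm w(Z)=\EE\max_{z\in Z}\langle g,z\rangle$, where $g$ is a standard Gaussian vector. The inequalities of Chevet and Gordon \cite{Gordon85,Gordon} state that
\begin{align}
\EE\max_{z\in Z}\norm{Gz}&\le\sqrt m\max_{z\in Z}\norm z+\mathrm w(Z),\label{eq:chevet}\\
\EE\min_{z\in Z}\norm{Gz}&\ge\sqrt{m-1}-\mathrm w(Z)\quad\text{if $Z$ lies on the unit sphere}.\label{eq:gordon}
\end{align}
Let $G_T$ be the submatrix formed by a set $T$ of at most $m/2$ columns. Its least singular value satisfies
\begin{equation}\label{eq:smin}
\PP\Big(\sigma_{\min}(G_T)\le\frac{\epsilon\sqrt m}{2e}\Big)\le\epsilon^{m/2},\qquad0<\epsilon\le1;
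\end{equation}
see \cite[Proposition A.3]{HMT}. Finally, let $\lambda_k\ge0$. From $\abs{g_k}\le\lambda_k+(\abs{g_k}-\lambda_k)_+$ and $\EE(\abs{g_k}-\lambda_k)_+^2\le e^{-\lambda_k^2/2}$ we obtain
\begin{equation}\label{eq:width}
\mathrm w(Z)\le\max_{z\in Z}\sum_k\lambda_k\abs{z_k}+\max_{z\in Z}\norm z\Big(\sum_ke^{-\lambda_k^2/2}\Big)^{1/2}.
\end{equation}

The first result is the usual mean width argument for a weighted $\ell^1$ norm.

\begin{lemma}\label{lem:shallow}
Let $n\in\NN$ and $J\subset I_r$ satisfy $\sum_{k\in J}e^{-nw_k}\le n$. Then $J$ is finite, and there is a matrix $A$ on $\R^J$ with $25n$ rows such that $\phi(h)\le1$ and $\norm{Ah}\le1$ imply $\norm h_w\le1$.
\end{lemma}

\begin{proof}
Each term of the sum is at least $e^{-n}$, so $J$ is finite. It is enough to find a matrix that does not vanish anywhere on the compact set
\[
H=\{h\in\R^J:\ \phi(h)\le1,\ \norm h_w=1\}.
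\]
Indeed, a multiple of it has $\norm{Ah}>1$ on $H$. Moreover, $\phi(h)\le1$ and $\norm h_w>1$ imply $h/\norm h_w\in H$.

We may assume $H\neq\emptyset$. For $h\in H$, \eqref{eq:conc} gives $\sum_kw_k\abs{h_k}\le\phi(h)+\norm h_w^2\le2$. Let $Z=\{(\sqrt{w_k}h_k)_k:h\in H\}$. Then \eqref{eq:width} with $\lambda_k=\sqrt{2nw_k}$ shows $\mathrm w(Z)\le4\sqrt n$. For $m=25n$ the right-hand side of \eqref{eq:gordon} is therefore positive.
\end{proof}

In case (b) we have $D_k(\kappa)\le K\kappa w_k$. So Lemma~\ref{lem:shallow} applies with $J=I_r$ and $n=\lceil K\kappa\rceil$, and \eqref{eq:small} gives \eqref{eq:stable}. For a fixed penalty the dependence on $K$ can be removed by using all scales of a kernel vector.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)(a)]
If $I_r$ is empty, \eqref{eq:small} suffices. Otherwise $I_r=I$. Write $n=\kappa$, $w=w_k$, $\tau=\tau_k$, $D=D_k(n)$ and $W=D/(nw)$. Then $N=\abs I\le ne^D$. If $W\le20$, apply Lemma~\ref{lem:shallow} with $20n$ in place of $n$. So let $W>20$, which forces $nw\ge1$. Take $G$ with $m=16n$ rows.

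We have $\binom N\nu\le n^\nu e^{\nu D}/\nu!$. Hence \eqref{eq:smin} shows that, with probability at least $1-e^{n-m/2}$,
\begin{equation}\label{eq:E1}
\norm{Gu}\ge\frac{\sqrt m}{2e^2}\,e^{-2\nu D/m}\norm u\quad\text{whenever }\abs{\supp u}=\nu\le2n .
\end{equation}
Let $Z=\{v:\norm v_\infty\le1,\ \norm v_1\le1/w\}$, so that $\norm v\le w^{-1/2}$ on $Z$. With $\lambda_k=\sqrt{2D}$, \eqref{eq:width} gives $\mathrm w(Z)\le\sqrt{n/w}\,(\sqrt{2W}+1)$. By \eqref{eq:chevet} and Markov's inequality, with probability at least $\frac12$,
\begin{equation}\label{eq:E2}
\norm{Gv}\le4\sqrt{mW/w}\quad\text{for all }v\in Z .
\end{equation}
Fix $G$ with both properties. As in Lemma~\ref{lem:shallow}, we only have to exclude a vector $h$ with $Gh=0$, $\phi(h)\le1$ and $\norm h=w^{-1/2}$.

Suppose that $h$ is such a vector, and let $a\in[\frac1{2n},w]$. Split $h=u+v$, where $u$ keeps the entries with $\phi_k(\abs{h_k})\ge a$. Their number $\nu(a)$ is at most $2n$. Put $\mu(a)=w\tau(a)/a\ge\tau(a)$. Concavity gives $\norm v_\infty\le\tau(a)$ and $\norm v_1\le\tau(a)/a$, so $v\in\mu(a)Z$.

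If $\mu(a)\le\frac12$, then $\norm u\ge\frac12w^{-1/2}$. Since $Gu=-Gv$, the bounds \eqref{eq:E1} and \eqref{eq:E2} imply
\begin{equation}\label{eq:scale}
-\log\mu(a)\le\frac{2D}m\,\nu(a)+\log(120\sqrt W).
\end{equation}
For $\mu(a)>\frac12$ this inequality is trivially true.

We integrate \eqref{eq:scale} over $[\frac1{2n},w]$. We have $\int\nu(a)\,da\le\phi(h)\le1$ and $\int\log(a/w)\,da\ge-w$. Using only the intervals $[\frac{i-1/2}n,\frac in]$ and \eqref{eq:layer}, we also get $-\int\log\tau(a)\,da\ge D/(2n)$. After division by $w$ the result is
\[
\frac W2-1\le\frac W8+\log(120\sqrt W),
\]
which is false for $W>20$.
\end{proof}

\section{Structured measurements for variable penalties}\label{sec:struct}

For general $\phi_k$ we sort the coefficients into classes, according to the precision at which the penalty notices them. There may be infinitely many classes, so they cannot all have their own rows. We arrange that a class with few large entries occupies, up to a very small relative error, only few dimensions. Hermite interpolation then separates the classes.

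\subsection{Two auxiliary results}

\begin{lemma}\label{lem:family}
Let $m\ge4$ and $\beta\ge1$. Let $\mathcal T$ be a family of at most $e^{m\beta}$ index sets, each of size at most $m/2$. Then there is a matrix $G$ with $m$ rows and columns of norm at most $1$ such that $\norm{Gu}\ge e^{-7\beta}\norm u$ whenever $\supp u\in\mathcal T$.
\end{lemma}

\begin{proof}
Take Gaussian columns on $\bigcup\mathcal T$ and zero columns elsewhere. By \eqref{eq:smin}, all $G_T$ with $T\in\mathcal T$ satisfy $\sigma_{\min}(G_T)\ge\sqrt m\,e^{-4\beta}/(2e)$, except with probability $e^{-m\beta}$. By Gaussian concentration, a given column is longer than $\sqrt m(1+\sqrt{6\beta})$ with probability at most $e^{-3m\beta}$. There are at most $me^{m\beta}$ nonzero columns, so some realization has both properties. Divide it by $\sqrt m(1+\sqrt{6\beta})$ and use $2e(1+\sqrt{6\beta})\le e^{3\beta}$.
\end{proof}

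Consider the real polynomials of degree less than $m$ with the norm $\max_{z\in\mathbb C,\,\abs z\le2}\abs{P(z)}$, and let $\norm\cdot_*$ be the dual norm. For $j\in\NN$ and a finite real vector $b=(b_0,b_1,\dots)$ define the functional
\[
\Lambda_j(b):\ P\mapsto\sum_ib_i\,\frac{P^{(i)}(1/j)}{i!}.
\]
Parseval's identity on the circle $\abs{z-1/j}=1$ gives $\norm{\Lambda_j(b)}_*\le\norm b$.

\begin{lemma}\label{lem:hermite}
Let finitely many vectors $b^{(j)}\in\R^{n_j}$ be given, with $\sum_jn_j\le m$. Then, for each $j$,
\[
\norm{b^{(j)}}\le(12j^2)^m\,\Big\|\sum_i\Lambda_i(b^{(i)})\Big\|_* .
\]
\end{lemma}

\begin{proof}
We may assume $\norm{b^{(j)}}=1$. Put
\[
B(z)=\sum_{i<n_j}b^{(j)}_i(z-1/j)^i,\qquad Q(z)=\prod_{i\ne j}(z-1/i)^{n_i}.
\]
Let $U$ be the Taylor polynomial of $B/Q$ at $1/j$ of degree less than $n_j$. Then $P=QU$ has degree less than $m$. It shares its first $n_j$ Taylor coefficients at $1/j$ with $B$, and it vanishes to order $n_i$ at every other node $1/i$. So $\sum_i\Lambda_i(b^{(i)})$ takes the value $1$ at $P$.

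It remains to bound $P$. Let $\epsilon=1/(4j^2)$. On the disc $\abs{z-1/j}\le\epsilon$ we have $\abs B\le2$ and $\abs Q\ge\epsilon^{m-n_j}$. By Cauchy's estimate, the Taylor coefficients of $U$ at $1/j$ are bounded by $2\epsilon^{-m}$. For $\abs z\le2$ this gives $\abs{U(z)}\le3^{n_j}\epsilon^{-m}$, while $\abs{Q(z)}\le3^{m-n_j}$. Hence $\abs{P(z)}\le(12j^2)^m$.
\end{proof}

\subsection{The construction}

\begin{proposition}\label{prop:construct}
Let $n\ge2$ and $\sum_{k\in I_r}e^{-R_k(n)}\le n$. Then there is an admissible matrix $A$ with at most $Cn\log n$ rows such that $\phi(h)\le1$ and $\norm{Ah}\le1$ imply $\norm h_w\le2$.
\end{proposition}

\begin{proof}
\emph{Step 1: classes.} For $k\in I_r$ with $d_k\ge1$ choose $\omega_k\in\{1,\dots,d_k\}$ such that $R_k(n)=\omega_kW_k$, where $W_k=\ell_{k,\omega_k}$. Thus $\phi_k(e^{-W_k})=\omega_k/n$. If $d_k=0$, put $W_k=0$. Let $L=\lceil\log_2n\rceil$, and let $j_1$ be the least integer with $2^{j_1}\ge100L$. Split $I_r$ into
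\[
J_*=\{k:W_k\le2^{j_1}\},\qquad J_j=\{k:2^j<W_k\le2^{j+1}\}\quad(j\ge j_1).
\]
The matrix $A$ will be block diagonal. On $J_*$ we have $R_k(n)\le200Lnw_k$. So Lemma~\ref{lem:shallow} provides a block with $5000Ln$ rows that forces $\norm{h_{J_*}}_w\le1$. In view of \eqref{eq:small}, it remains to force $\abs{h_k}\le1$ on each $J_j$.

On $\bigcup_jJ_j$ we use the variables $u_k=e^{W_k}h_k$, and the remaining blocks will act on $u$. Write $\omega(S)=\sum_{k\in S}\omega_k$ and $T=\{k:\abs{u_k}>1\}$. Concavity gives $\phi_k(\abs{h_k})\ge\frac{\omega_k}n\min(1,\abs{u_k})$. So $\phi(h)<\infty$ implies $u\in\ell^1$, and columns that are bounded in the variables $u$ give an admissible matrix. Moreover, $\phi(h)\le1$ implies
\begin{equation}\label{eq:headtail}
\omega(T)\le n,\qquad\norm{u_{T^c}}_1\le n .
\end{equation}
Let $u^{(j)}$ be the restriction of $u$ to $T\cap J_j$. Since $W_k>2^j$ on $J_j$, it suffices to force
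\begin{equation}\label{eq:goal}
\norm{u^{(j)}}\le e^{2^j}\qquad\text{for all }j\ge j_1 .
\end{equation}

\emph{Step 2: one class.} Let $\sigma\in\NN$. A set $S\subset J_j$ with $\omega(S)\le\sigma$ has at most $\sigma$ elements, and $\sum_{k\in S}R_k(n)\le2^{j+1}\sigma$. The number of such sets is therefore at most
\[
e^{2^{j+1}\sigma}\sum_{\abs S\le\sigma}\ \prod_{k\in S}e^{-R_k(n)}\le e^{2^{j+1}\sigma}(1+n)^\sigma\le e^{3\cdot2^j\sigma}.
\]
Let $\theta$ be an integer with $4\le\theta\le3\cdot2^j$. Lemma~\ref{lem:family} with $\beta=3\cdot2^j/\theta$ gives a matrix $G_{j,\sigma,\theta}$ on $\R^{J_j}$ with $\theta\sigma$ rows and columns of norm at most $1$, such that
\begin{equation}\label{eq:class}
\norm{G_{j,\sigma,\theta}v}\ge e^{-21\cdot2^j/\theta}\norm v\qquad\text{whenever }\omega(\supp v)\le\sigma .
\end{equation}

Put $j_2=2L+j_0$, where the absolute integer $j_0\ge8$ is fixed below. Each class with $j_1\le j<j_2$ receives its own block $G_{j,n,42}$. Together these blocks have at most $CLn$ rows. From $\norm{Ah}\le1$, \eqref{eq:headtail} and \eqref{eq:class} we get $\norm{u^{(j)}}\le(n+1)e^{2^{j-1}}$, which implies \eqref{eq:goal} for these classes.

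\emph{Step 3: one block for all $j\ge j_2$.} Put
\[
\theta=42(2L+1),\qquad m=4\theta n,\qquad\rho_j=e^{-21\cdot2^j/\theta}=\exp\Big(-\frac{2^{j-1}}{2L+1}\Big),\qquad H_j=(12j^2)^m .
\]
For $j\ge j_2$ we have $2L+1\le j$ and $n\le2^{j/2}$. Hence $-\log\rho_j\ge2^{j-1}/j$, whereas $\log H_j\le168j\,2^{j/2}\log(12j^2)$. We can thus fix $j_0$ so large that
\begin{equation}\label{eq:sep}
6n\,\rho_jH_j\le2^{-j}\qquad\text{for all }j\ge j_2 .
\end{equation}
Let $M_j$ be the matrix obtained by stacking
\[
\rho_j^{2l}\,G_{j,2^l,\theta},\qquad l=0,1,\dots,L,
\]
in this order. Its columns have norm at most $2$. The last block of $A$ is the map
\[
u\mapsto\sum_{j\ge j_2}\Lambda_j(M_ju_{J_j}).
\]
It takes values in a space of dimension $m\le CLn$. We identify this space with $\R^m$ in such a way that $\norm\cdot_*\le\norm\cdot$. The columns of the block are bounded in the variables $u$.

\emph{Step 4: separating the classes.} Consider $j\ge j_2$ with $u^{(j)}\ne0$; there are at most $n$ such indices. Let $l\in\{0,\dots,L\}$ be minimal with $2^l\ge\omega(T\cap J_j)$. Write $M_ju^{(j)}=b^{(j)}+f^{(j)}$, where $b^{(j)}$ consists of the levels $0,\dots,l$ and $f^{(j)}$ of the higher levels. The vector $b^{(j)}$ occupies the first
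\[
n_j=\theta(2^{l+1}-1)\le4\theta\,\omega(T\cap J_j)
\]
coordinates, so $\sum_jn_j\le m$ by \eqref{eq:headtail}. Level $l$ and \eqref{eq:class} give the first of the following bounds, and the column norms give the second:
\begin{equation}\label{eq:align}
\norm{b^{(j)}}\ge\rho_j^{2l+1}\norm{u^{(j)}},\qquad
\norm{f^{(j)}}\le2\rho_j^{2l+2}\norm{u^{(j)}}_1\le2\sqrt n\,\rho_j\norm{b^{(j)}} .
\end{equation}

Let $X=\norm{\sum_j\Lambda_j(b^{(j)})}_*$. Lemma~\ref{lem:hermite} gives $\norm{b^{(j)}}\le H_jX$. The value of the last block has $\norm\cdot_*$-norm at most $1$, and the entries outside $T$ contribute at most $2n$ to it. Using \eqref{eq:align} and \eqref{eq:sep}, we obtain
\[
X\le1+2n+\sum_j\norm{f^{(j)}}\le3n+X\sum_{j\ge j_2}2\sqrt n\,\rho_jH_j\le3n+\tfrac12X .
\]
So $X\le6n$. Another application of \eqref{eq:align} and \eqref{eq:sep} yields
\[
\norm{u^{(j)}}\le\rho_j^{-2L-1}\cdot6nH_j\le\rho_j^{-2L-2}\le e^{2^j},
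\]
which is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)(c)]
Let $k\in I_r$ and $q=\lceil2+\log\kappa\rceil$. At the parameter $n=\kappa$ we have $d_k\le\kappa$ and $\ell_{k,i}\le R_k(\kappa)/i$. So \eqref{eq:layer} gives $D_k(\kappa)\le qR_k(\kappa)$. Replacing $i$ by $qi$ in the definition of $R_k$ shows $qR_k(\kappa)\le R_k(q\kappa)$. Hence Proposition~\ref{prop:construct} applies with $n=q\kappa$, and (ii) follows.

In case (c), either $\kappa w_k<1$ and $D_k(\kappa)=0$, or \eqref{eq:power} gives $R_k(6\kappa)\ge\kappa w_k/p_k\ge D_k(\kappa)$. So we may take $n=6\kappa$.
\end{proof}

\section{Exact recovery and the choice of the penalty}\label{sec:exact}

We return to the original variables. In this section we assume $\phi_k(1)=1$ for all $k$, so that all positions are charged equally at unit amplitude. Let $\Sigma_s$ be the set of vectors with at most $s$ nonzero entries, all of modulus in $[\frac12,1]$. An admissible matrix $A$ \emph{recovers} $x$ if $x$ is the unique minimizer of $\phi$ on $\{z:\phi(z)<\infty,\ Az=Ax\}$.

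Let $m_\phi(s)$ be the least number of rows of a matrix that recovers all of $\Sigma_s$. Let $\kappa_s$ be the least integer $n\ge s$ satisfying \eqref{eq:kraft-s}. Both numbers may be infinite.

\begin{theorem}\label{thm:exact}
Let the functions $\phi_k$ satisfy (A) and $\phi_k(1)=1$, and let $2\le s\le\abs I$. Then
\[
c\,\kappa_s\le m_\phi(s)\le C\kappa_s\log^2\kappa_s .
\]
The upper bound improves to $C\kappa_s\log\kappa_s$ if $\phi_k(t)=t^{p_k}$, and to $C\kappa_s$ if all $\phi_k$ coincide.
\end{theorem}

\begin{proof}
Let $A$ have $m$ rows and recover $\Sigma_s$. On any $s$ indices take a vertex $h$ of $\{h:Ah=0,\ \norm h_\infty\le1\}$. Let $x$ keep its entries of modulus $1$; there are at least $s-m$ of them. Then $A(x-h)=Ax$ and $\phi(x-h)\le m$, so recovery forces $m\ge s/2$. Thus $n=C_1m\ge s$.

If $\kappa_s>n$, we apply Proposition~\ref{prop:lower} to $\phi/s$, for which $r=\sqrt s$ gives $t_k=1$ and $w_k=1/s$. This produces a vector in $\Sigma_s$ that is not recovered. Hence $\kappa_s\le C_1m$.

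For the upper bounds apply Theorem~\ref{thm:main} to $\phi/(10s)$ and $r=\sqrt s$. The equation for $t_k$ reads $\phi_k(t)=10t^2$, so $t_k\ge\frac1{10}$. Since $10\phi_k(t/10)\ge\phi_k(t)$, we obtain
\[
D_k(100n)\ge\int_0^{1/10}\Big\lfloor\frac{10n}s\phi_k(t)\Big\rfloor\frac{dt}t\ge\int_0^1\Big\lfloor\frac ns\phi_k(t)\Big\rfloor\frac{dt}t .
\]
Hence $\kappa(r)\le100\kappa_s$. We get a matrix $A$ of the stated size whose kernel vectors with $\phi(h)\le10s$ satisfy $\norm h\le2\sqrt s$.

Let $x\in\Sigma_s$ have support $S$. Suppose that $Ah=0$, $h\ne0$ and $\phi(x+h)\le\phi(x)$. Then $\phi(h)\le2s$, so $\lambda=3\sqrt s/\norm h\ge1$. On $S$, concavity gives $\phi_k(\abs{x_k+h_k})\ge\phi_k(\abs{x_k})-2\abs{h_k}$, whence $\phi(h_{S^c})\le2\norm{h_S}_1$. With $\phi_k(t)\le1+t$ we find
\[
\phi(\lambda h)\le s+\lambda\norm{h_S}_1+\lambda\phi(h_{S^c})\le s+3\lambda\sqrt s\,\norm h=10s .
\]
This contradicts $\norm{\lambda h}=3\sqrt s$.
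\end{proof}

We first evaluate the result for a fixed penalty.

\begin{corollary}\label{cor:fixed}
Let $\phi_k=\varphi$ for all $k$, where $\varphi$ satisfies (A) and $\varphi(1)=1$, and let $s\ge2$. If $I=\NN$, then $m_\phi(s)=\infty$. If $\abs I=N\ge s$ is finite, then
\[
m_\phi(s)\ge c\,s\Big(1+\frac{\log(N/s)}{\mathcal D}\Big),\qquad\text{where }\mathcal D=\int_0^1\frac{\varphi(t)}t\,dt\in[1,\infty].
\]
If $\varphi(e^{-a\mathcal D})\ge a$ for some $a\in(0,1]$, the reverse inequality holds with a constant depending only on $a$.
\end{corollary}

\begin{proof}
All terms in \eqref{eq:kraft-s} are equal and positive, which settles the case $I=\NN$. For finite $N$ and $n=\kappa_s$ we have $\log(N/n)\le n\mathcal D/s$, and hence $\log(N/s)\le2n\mathcal D/s$. Conversely, under the last hypothesis the integral in \eqref{eq:kraft-s} is at least $na^2\mathcal D/(2s)$ for $n\ge s/a$. Now use Theorem~\ref{thm:exact}.
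\end{proof}

\begin{remark}
Here are some examples, with $0<p\le1$ and $0<\varepsilon\le\frac12$. In the first three one may take $a=\frac15$.
\begin{enumerate}
\item For $\varphi(t)=t^p$ we recover $m_\phi(s)\asymp s(1+p\log(N/s))$, in agreement with \cite{CS,FPRU}.
\item For $\varphi(t)=\min(1,t/\varepsilon)$ we get $m_\phi(s)\asymp s\big(1+\log(N/s)/\log(1/\varepsilon)\big)$.
\item The same order holds for the logarithmic penalty $\varphi(t)=\log(1+t/\varepsilon)/\log(1+1/\varepsilon)$ used in \cite{CWB}.
\item Let $\varphi(t)=2/(2-\log t)$ on $(0,1]$ and $\varphi(t)=1$ for $t\ge1$. Now $\mathcal D=\infty$, and the truncation in \eqref{eq:kraft-s} matters. With $y=n/s$ the integral there equals $2\sum_{1\le i\le y}(y/i-1)$. So $m_\phi(s)\asymp s\log(N/s)/\log\log(N/s)$ for large $N/s$.
\end{enumerate}
\end{remark}

Next we turn to variable exponents.

\begin{corollary}\label{cor:exponents}
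Let $\phi_k(t)=t^{p_k}$ with nonincreasing $p_k\in(0,1]$, and let $2\le s\le\abs I$. Put
\[
M=s\Big(1+\sup_{k\in I,\ k\ge s}p_k\log\frac ks\Big).
\]
Then $cM\le m_\phi(s)\le CM\log M$. For $I=\NN$, the number $m_\phi(s)$ is finite if and only if $\sup_kp_k\log k<\infty$. In this case $m_\phi(s)=O(s\log s)$, with a constant depending only on that supremum.
\end{corollary}

\begin{proof}
It suffices to show $\kappa_s\asymp M$. The $k$-th integral in \eqref{eq:kraft-s} is at most $n/(sp_k)$. If \eqref{eq:kraft-s} holds with $n\ge s$, monotonicity therefore gives $ke^{-n/(sp_k)}\le n$. It follows that $p_k\log(k/s)\le2n/s$, and so $M\le3n$.

Conversely, let $M<\infty$ and $n=\lceil12M\rceil$. By \eqref{eq:power}, the $k$-th integral is at least $2\log(k/s)$ for $k\ge s$. The sum in \eqref{eq:kraft-s} is then at most $s+\sum_{k>s}(s/k)^2\le2s\le n$.
\end{proof}

\begin{remark}
This gives a rule for choosing the exponents. Suppose $m\ge s$. Among nonincreasing sequences, recovery of $\Sigma_s$ from $m$ measurements requires $p_k\le Cm/(s\log(k/s))$ for $k>s$. Conversely, take $p_k=1$ for $k\le s$ and
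\[
p_k=\min\Big(1,\frac m{s\log(k/s)}\Big)\qquad\text{for }k>s .
\]
Then $Cm\log m$ measurements suffice, whatever the dimension. If instead $\inf_kp_k>0$, as assumed for the monotone algorithm in \cite{GLR}, the gain over $\ell^1$ is at most a constant factor depending on this infimum.
\end{remark}

Finally, we show that the Gaussian matrices of Section~\ref{sec:gauss} cannot replace the construction of Section~\ref{sec:struct}.

\begin{proposition}
Let $I=\NN$, and let the functions $\phi_k$ satisfy (A) and $\phi_k(1)=1$. If $A$ recovers $\Sigma_3$, then $\norm{a_k}\to\infty$. Moreover, let $g_k$ be independent standard Gaussian vectors in $\R^m$. Then almost surely no matrix with columns $a_k\in\R g_k$ recovers $\Sigma_3$.
\end{proposition}

\begin{proof}
Finitely many columns span the range of $A$. By continuity of the $\phi_k$, we therefore have $\inf\{\phi(z):Az=b\}\to0$ as $b\to0$ in this range. If a subsequence of the columns were bounded, $a_k-a_l$ would be arbitrarily small for some $k\ne l$. Then $e_k-e_l$ would not be recovered. Hence $\norm{a_k}\to\infty$.

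Almost surely, every unit vector is a cluster point of $(g_k/\norm{g_k})$. Suppose that $a_k\in\R g_k$ and that $A$ recovers $\Sigma_3$, and let $x=e_1+e_2+e_3$. Along a subsequence there are scalars $\lambda_k$ with $\lambda_ka_k\to Ax$, and $\lambda_k\to0$ by the first part. Correcting $\lambda_ke_k$ as above, we find solutions of $Az=Ax$ with $\phi(z)\le1+o(1)$. Since $\phi(x)=3$, this is a contradiction.
\end{proof}

\section{Conclusions}

We related the number of designed linear measurements that a continuous concave penalty needs for uniform recovery to a Kraft-type inequality for its truncated Dini integrals. The estimate is sharp up to constants for fixed penalties, and up to logarithmic factors for flexible ones. For sparse infinite sequences with entries of comparable size, variable penalties allow recovery from finitely many measurements, which no fixed penalty does. For nonincreasing exponents the threshold is $p_k=O(1/\log k)$.

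Two questions remain open. The first is the true order of $m_\phi(s)$ for $p_k=1/\log(k+2)$, which we have placed between $s$ and $s\log s$. The second is whether a reweighting scheme can attain these bounds.

\end{document}
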